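\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}

\title{Certifiable Rare-Event Estimation for Black-Box Systems\\ with Hidden Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficiency certificates for black-box rare-event simulation assume that the tester sets, or at least sees, every random input. We study what can be certified when each test scenario is perturbed by Gaussian noise that is never observed. Importance sampling then needs a positive power of $1/\mu$ tests to estimate a probability $\mu$, even with the best proposal. We show that this barrier can be broken for all orthogonally monotone rare-event sets, and we determine the optimal cost. For standard Gaussian input in dimension $d\ge2$, a fixed noise level and relative accuracy $\epsilon$, the cost is $\exp\{\Theta(L^{1/3}D^{2/3})\}$, where $L=\log(1/\mu)$ and $D=d\log(4+L/d)+\log(1/\epsilon)$. This holds whenever $D$ is at most a small constant times $L$. The upper bound is attained by an explicit estimator with signed weights and a two-sided guarantee, and the lower bound applies to all adaptive procedures. In fixed dimension, the upper bound extends to an unknown noise level and to arbitrary light-tailed scenario distributions. We also show that any upper bound on $\mu$ computed from polynomially many tests in $L$ can be too large by a factor $\exp(L^{1/2-o(1)})$.
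\end{abstract}

\section{Introduction}

Importance sampling (IS) accelerates the estimation of a small failure probability by making failures frequent and then discounting each one by a likelihood ratio. Its classical guarantees rest on an analysis of the system. For black-box systems, \citet{arief} showed that a sampler without guarantees can under-estimate severely while its diagnostics look normal. They proposed to replace the analysis with a geometric assumption, orthogonal monotonicity, which says that any input more severe than a failing input also fails. Under this assumption their Deep-PrAE method gives a certified upper bound on the failure probability.

This theory has a second premise: the tester knows the input that the system actually received. The likelihood ratio is evaluated at that input, and the learned safe region is built from inputs known to be safe. If part of the randomness is hidden, then only the visible part can be reweighted, and a test that ends safely proves nothing about any particular input. Moreover, a typical failure requires an extreme value of the hidden part as well, so it stays exponentially rare in the scenarios that matter.

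This paper determines the cost of black-box rare-event estimation without the second premise. The answer lies strictly between the two familiar regimes. The polylogarithmic cost in $1/\mu$ required by an efficiency certificate is unattainable. However, a two-sided guarantee is attainable with fewer tests than any positive power of $1/\mu$, which IS cannot achieve even when the rare-event set is known.

\subsection{Motivation}

\citet{arief} are motivated by two ways of testing intelligent physical systems: simulation, and randomized experiments on a proving ground. In a physical experiment the tester commands a scenario, such as a sequence of lead-vehicle maneuvers. The controller under test acts on a version of it that has been perturbed by actuation and perception errors. Errors that arise inside a proprietary system can be neither set nor recorded. The same happens in a stochastic simulator whose internal random numbers are inaccessible \citep{choe,uesato}. These errors also occur in deployment, so they are part of the risk to be estimated. We use the simplest model of this situation, in which the system receives the commanded scenario plus independent Gaussian noise and reports only whether it failed.

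\subsection{Overview of our Framework}

In a fixed dimension $d\ge2$, with fixed accuracy and noise level, our main result says that
\[
\exp\Big\{\Theta\Big(\big(\log\tfrac1\mu\big)^{1/3}\big(\log\log\tfrac1\mu\big)^{2/3}\Big)\Big\}
\]
tests are necessary and sufficient. Theorem~\ref{thm:main} also gives the dependence on dimension and accuracy. There are three ingredients.

\begin{enumerate}
\item \textbf{Certified clearance:} A monotone set of small probability cannot come close to the origin. Each statistical upper bound on $\mu$ therefore certifies a ball that contains no failing input.
\item \textbf{Signed weights:} We test near the boundary of this ball and combine the outcomes with weights of both signs. After the noise has blurred them, the weights reproduce the input density outside the ball. They need not reproduce it inside, and this freedom is what reduces the cost.
\item \textbf{Indistinguishable boundaries:} For the lower bound we attach small teeth to a curved boundary. Two arrangements of the teeth look almost identical through the noise, although only one has a tooth at the most likely point of the boundary. A linear code carries this planar construction to all dimensions.
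\end{enumerate}

We call the resulting method \emph{signed accelerated evaluation}. Section~\ref{sec:challenges} gives the model, shows how IS fails, and discusses earlier work. Section~\ref{sec:framework} presents the method and its guarantees, and Section~\ref{sec:limits} presents the lower bounds. Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{Statistical Challenges under Hidden Noise}\label{sec:challenges}

We write $\varphi_s$ for the density of $N(0,s^2I_d)$, $\varphi=\varphi_1$, $|\cdot|$ for the Euclidean norm, and $B_r$ for the open ball of radius $r$ about the origin. Convolution with $\varphi_0$ is the identity. All sets are Borel. The letters $c,C$ denote positive constants that may change between occurrences and are absolute unless stated otherwise.

\subsection{Model and Efficiency Criteria}

The system fails when its input $X\in\R^d$ lies in an unknown set $\cS$, and the target is $\mu=P(X\in\cS)$. Following \citet{arief}, we assume that $\cS$ is \emph{orthogonally monotone}, or monotone for short: if $x\in\cS$ and $x'\ge x$ coordinatewise, then $x'\in\cS$. The input is
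\[
X=V+\sigma Z,
\]
where $V$ is the scenario and $Z\sim N(0,I_d)$ is independent hidden noise. Except in Section~\ref{sec:blind}, the level $\sigma\in[0,1]$ is known and $V\sim N(0,(1-\sigma^2)I_d)$. Thus $X\sim N(0,I_d)$, and $\sigma^2$ is the hidden fraction of the variance.

\begin{definition}[Test]
A test at $v\in\R^d$ returns the single bit $Y=\one(v+\sigma Z\in\cS)$, using a fresh copy of $Z$. Its mean $f_{\cS}(v)=(\one_{\cS}*\varphi_\sigma)(v)$ is the \emph{response} at $v$. A \emph{procedure} chooses tests adaptively, possibly at random, and outputs a number $\hat\mu$.
\end{definition}

\begin{definition}[Testing cost]
Let $n^*=n^*(L,\epsilon,d,\sigma)$ be the least $n$ such that some procedure with at most $n$ tests satisfies $P(|\hat\mu-\mu|\le\epsilon\mu)\ge3/4$ for every monotone $\cS$ with $\mu\ge e^{-L}$.
\end{definition}

Throughout, $0<\epsilon\le1/2$ and
\begin{equation}\label{eq:D}
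D=d\log(4+L/d)+\log(1/\epsilon).
\end{equation}
The evaluator of \citet{arief} is the case $\sigma=0$. In their terminology, an \emph{efficiency certificate} is a relative-error guarantee whose sample size is polynomial in $\log(1/\mu)$. An upper-bound \emph{relaxed efficiency certificate} has the same sample size but only requires $\hat\mu\ge(1-\epsilon)\mu$ with high probability.

\subsection{Perils of Importance Sampling}

Let $p$ be the density of $V$. An IS estimator draws $v_i$ from a proposal density $\tilde p_i$, tests there, and outputs
\begin{equation}\label{eq:IS}
\hat\mu=\frac1n\sum_{i=1}^n\frac{p(v_i)}{\tilde p_i(v_i)}\,Y_i .
\end{equation}
Without noise, a proposal that covers every dominating point is efficient. With noise, no choice of proposal avoids under-estimation, even for a half-space.

\begin{proposition}[Under-estimation by every proposal]\label{prop:IS}
Fix $\sigma\in(0,1)$ and $0<\alpha<\sigma^2$. Let $\cS=\{x:x_1\ge\gamma\}$ and $n\le\mu^{-\alpha}$. Then the estimator \eqref{eq:IS} satisfies $\hat\mu/\mu\to0$ in probability as $\gamma\to\infty$, even if each $\tilde p_i$ depends on $\cS$ and on all earlier tests.
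\end{proposition}

The scenarios that account for nearly all of $\mu$ have response about $\mu^{\sigma^2}$, so no failure is seen there. A better estimator must infer the response in these scenarios from tests made elsewhere.

\subsection{Existing Approaches}

Monotonicity is used to bound or estimate failure probabilities by \citet{bousquet} and \citet{arief}, and \citet{deo} obtain efficient black-box IS from asymptotic homogeneity. These works evaluate the system at known inputs. For stochastic black boxes, \citet{choe}, \citet{chen} and \citet{uesato} identify and learn the best proposal, which is proportional to $p\sqrt{f_{\cS}}$. That proposal is still subject to Proposition~\ref{prop:IS}. Asymptotic sampling \citep{bucher} and scaled-sigma sampling \citep{sun} do extrapolate from stressed tests. They fit an approximate parametric curve, and they do not give a guarantee that is uniform over a class of sets.

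Our problem is also related to locating the boundary of a support from noisy observations \citep{gt,brunel}. Under Gaussian noise, the estimators in these papers have error of order $(\log n)^{-1/2}$, up to $\log\log n$ factors. Moving a rare-event boundary by $L^{-1/2}$ already changes $\mu$ by a constant factor, so these rates would require $\log n$ of order at least $L$. A cube root in the exponent of a sample size is known in noisy population recovery \citep{psw}, where it also comes from complex-analytic estimates.

We borrow several tools. Removing Gaussian noise by adding imaginary noise is due to \citet{stefanski}. Truncating the cosine representation of a Gaussian is familiar from finite propagation speed arguments \citep{cgt}. Oscillating boundaries appear in the lower bound of \citet{brunel}, and \citet{bv} construct equal-weight quadratures with Brouwer's theorem. The Fourier analysis of cosets of a linear code is standard.

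\section{The Signed Accelerated Evaluation Framework}\label{sec:framework}

\subsection{Overview and Guarantees}

\begin{theorem}[Optimal cost under hidden noise]\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $d\ge2$, $\sigma\in(0,1]$, $\epsilon\in(0,1/2]$ and $L$ with $D\le c\sigma^2L$,
\[
c\,\sigma^2L^{1/3}D^{2/3}\ \le\ \log n^*\ \le\ C\,L^{1/3}D^{2/3}.
\]
\end{theorem}

For fixed $\sigma>0$, an efficiency certificate over all monotone sets is therefore impossible already in the plane. On the other hand, $\mu^{-o(1)}$ tests suffice whenever $d+\log(1/\epsilon)=o(L)$. The theorem follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, which track $\sigma$ more precisely.

\subsection{Clearance and Signed Weights}

Put $h(r)=d\log(4+r^2/d)$. The first lemma turns an upper bound on $\mu$ into a ball that is free of failures.

\begin{lemma}[Clearance]\label{lem:clear}
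If $\cS$ is monotone and $a\in\cS$, then $\mu\ge\exp\{-|a|^2/2-h(|a|)\}$. Hence $\mu<\exp\{-r^2/2-h(r)\}$ implies $\cS\cap B_r=\emptyset$.
\end{lemma}

Suppose that $B_r$ has been cleared. Given an integrable real function $w$, draw $v$ from the density $|w|/\|w\|_1$, test at $v$, and record $\|w\|_1\operatorname{sgn}(w(v))Y$. The mean of this record is
\begin{equation}\label{eq:mean}
\int w f_{\cS}=\int_{\cS}w*\varphi_\sigma .
\end{equation}
We therefore want $w*\varphi_\sigma\approx\varphi$ outside $B_r$, with $\|w\|_1$ not much larger than $e^{-r^2/2}$.

Let $G$ be a scalar standard normal variable, so that $e^{-z/2}=E\cos(G\sqrt z)$. For a truncation level $T$, define
\[
q(z)=E\big[\cos(G\sqrt z)\,\one(|G|\le T)\big],\qquad s=2\max\{\sigma,T/r\},\qquad
\mathcal A=\{a:\,||a|-r|\le2sT\},
\]
and
\begin{equation}\label{eq:kernel}
\psi(y)=(2\pi)^{-d/2}e^{-r^2/2}\,q(y\cdot y-r^2)\,(\one_{\mathcal A}*\varphi_s)(y),
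\qquad w(v)=E\,\psi(v+i\sigma Z).
\end{equation}
Here $y\cdot y=\sum_jy_j^2$. The function $q$ is entire, so $\psi$ extends to an entire function on $\mathbb C^d$.

\begin{lemma}[Signed weights]\label{lem:kernel}
Let $\sigma\ge0$, $T\ge\sqrt{32h(r)}$ and $r\ge\max\{1,\sigma^2\}\,T$. Then $w$ is real and:
\begin{enumerate}
\item[(a)] $w*\varphi_\sigma=\psi$;
\item[(b)] $0\le\psi\le\varphi$ on $B_r$, and $\int_{|y|\ge r}|\psi-\varphi|\le e^{-r^2/2-T^2/8}$;
\item[(c)] $\int(1+|v|)\,|w(v)|\,dv\le\exp\{-r^2/2+C(T^2+(\sigma rT^2)^{2/3})\}$.
\end{enumerate}
\end{lemma}

The power $2/3$ has a simple origin. Near the sphere of radius $r$, an imaginary shift of length $\sigma x$ multiplies $q$ by roughly $\exp(T\sqrt{2\sigma rx})$. Such a shift has Gaussian weight $e^{-x^2/2}$, and the two effects balance when $x^2$ is of order $(\sigma rT^2)^{2/3}$.

Our algorithm alternates between the two lemmas. Each stage either returns an accurate estimate or clears a larger ball.

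\begin{algo}[Signed accelerated evaluation]\label{alg}
The inputs are $\epsilon$ and $\delta\in(0,1)$. Put $r_j=\sqrt{2j}$. For $j=0,1,2,\dots$:
\begin{enumerate}
\item Set $\tau_j=\exp\{-r_{j+1}^2/2-h(r_{j+1})\}$ and $T_j^2=32\,(h(r_{j+1})+\log(1/\epsilon))$.
\item If $T_j\le r_j$, let $w_j$ be the weight \eqref{eq:kernel} with $(r,T)=(r_j,T_j)$. Otherwise use naive Monte Carlo: let $w_j$ be the law of $V$, with norm $1$ and sign $+1$.
\item Draw $n_j=\lceil128\|w_j\|_1^2(\epsilon\tau_j)^{-2}\log(4(j+1)^2/\delta)\rceil$ independent scenarios $v_i$ from $|w_j|/\|w_j\|_1$, test each once, and compute
\[
\hat\mu_j=\frac{\|w_j\|_1}{n_j}\sum_{i=1}^{n_j}\operatorname{sgn}(w_j(v_i))\,Y_i .
\]
\item If $\hat\mu_j\ge\tau_j/2$, stop and return $\hat\mu=\hat\mu_j$.
\end{enumerate}
\end{algo}

\begin{theorem}[Two-sided guarantee]\label{thm:upper}
Let $d\ge1$ and $\sigma\in[0,1]$, and let $\cS$ be monotone with $\mu\ge e^{-L}$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns $\hat\mu$ with $|\hat\mu-\mu|\le\epsilon\mu$ after at most
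\[
\exp\big\{C\big(D+(\sigma^2L)^{1/3}D^{2/3}\big)\big\}\log(2/\delta)
\]
tests.
\end{theorem}

The algorithm does not need to know $L$, and it does not search for dominating points. It uses monotonicity only through Lemma~\ref{lem:clear}. By rotation invariance, that lemma holds whenever each point of $\cS$ is the corner of some rotated orthant contained in $\cS$. Theorem~\ref{thm:upper} thus also covers complements of open convex sets and unions of monotone sets with different unknown orientations. A known noise covariance $\Sigma\preceq\sigma^2I_d$ is handled by adding independent $N(0,\sigma^2I_d-\Sigma)$ noise to each command. For fixed $d$, the bound is polynomial in $L$ and $1/\epsilon$ as long as $\sigma^2L=O(\log L)$, so the full efficiency certificate tolerates noise of that size.

\subsection{Unknown Noise Level and General Scenario Distributions}\label{sec:blind}

The weights \eqref{eq:kernel} depend on $\sigma$, and the size of an unobserved noise may itself be unknown. In fixed dimension, neither knowledge of $\sigma$ nor Gaussianity of $V$ is needed.

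\begin{theorem}[Guarantee without calibration]\label{thm:blind}
Fix $d$, $\sigma_0\in(0,1]$, and a known law of $V$ with $E\exp(|V|^\beta)<\infty$ for some $\beta>0$. There is a procedure, which is not given $\sigma$, with the following property. For every $\sigma\in[\sigma_0,1]$ and every monotone $\cS$ with $\mu=P(V+\sigma Z\in\cS)\ge e^{-L}$, with probability at least $1-\delta$ it returns $\hat\mu$ with $|\hat\mu-\mu|\le\epsilon\mu$ after at most
\[
\exp\{C(D+L^{1/3}D^{2/3})\}\log(2/\delta)
\]
tests. Here $C$ depends on $d$, $\sigma_0$ and the law of $V$.
\end{theorem}

The procedure tests on a grid and selects any monotone set and noise level that fit the results. The proof shows that all such fits give nearly the same probability. For a monotone set, the logarithm of its $N(0,tI_d)$ probability is almost linear in $1/t$. A wrong noise level makes this function curved, and the weights of Lemma~\ref{lem:kernel} detect the curvature.

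\section{Limits of Certification}\label{sec:limits}

We now show that no adaptive design or learning stage improves the order of the exponent.

\begin{theorem}[Lower bound for all procedures]\label{thm:lower}
Let $d\ge2$, $\sigma\in(0,1]$ and $D_\sigma=d\log(4+\sigma^2L/d)+\log(1/\epsilon)$. There is an absolute $c>0$ such that $D_\sigma\le c\sigma^2L$ implies
\[
\log n^*\ge c\,(\sigma^2L)^{1/3}D_\sigma^{2/3}.
\]
\end{theorem}

Measure length in units of $\sigma$. Roughly $e^{\omega^2}$ tests are needed to see a boundary pattern whose frequencies exceed $\omega$, and this remains true if the pattern is bent with radius of curvature of order $\omega$. We build two patterns of teeth that agree at all lower frequencies. One has a tooth at the tip of the bend. The other has none within distance of order $J/\omega$, at the price of $e^{O(J)}$ teeth farther out. The bend lifts those teeth by about $J^2/\omega^3$, which lowers their log-density by about $\sigma\sqrt L\,J^2/\omega^3$. The tooth at the tip outweighs all of them when $\omega^3$ is a small multiple of $\sigma\sqrt L\,J$. Taking $J$ of order $D_\sigma$ gives the planar bound.

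The same construction limits what can be gained by relaxing the certificate.

\begin{theorem}[Conservativeness of relaxed certificates]\label{thm:relaxed}
There is an absolute $c>0$ such that the following holds for $d\ge2$, $\sigma\in(0,1]$, $n\ge2$ and $(\log n)^3\le c\sigma^2L$. Suppose that a procedure with at most $n$ tests satisfies $P(\hat\mu\ge\mu/2)\ge3/4$ for every monotone set with $\mu\ge e^{-L}$. Then for one such set,
\[
P\left(\hat\mu\ge\mu\exp\Big\{\frac{c\,\sigma\sqrt L}{(\log n)^{3/2}}\Big\}\right)\ge\frac12 .
\]
\end{theorem}

For fixed $\sigma>0$, any upper-bound relaxed efficiency certificate that is valid for all monotone sets is thus conservative by a factor $\exp(L^{1/2-o(1)})$ on some of them.

\section{Discussion and Future Work}\label{sec:discussion}

We have determined the cost of estimating monotone rare-event probabilities under a fixed level of hidden Gaussian noise, up to a constant factor in the exponent. Hidden noise rules out polylogarithmic cost. The much larger cost of IS, however, is a limitation of that estimator and can be avoided with signed weights.

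Our results have three main limitations. First, they count tests. The constants are not optimized, we report no experiments, and we make no claim about computation time, in particular for the fit in Theorem~\ref{thm:blind}. Second, the noise is additive and Gaussian. Other noise laws, and noise that depends on the scenario, remain open. Third, the tester must be able to shift every coordinate on which the noise acts. Some such condition is necessary: if $X_d$ cannot be shifted, then the set $\{x_d\ge\gamma\}$ has response $\mu$ in every scenario, and order $1/\mu$ tests are required. It would be useful to know which intermediate forms of control still allow a cost of $\mu^{-o(1)}$.

\appendix
\section{Proofs}

We use three Gaussian estimates, valid for $\rho>0$:
\begin{equation}\label{eq:gauss}
P(|Z|\ge\rho)\le2^{d/2}e^{-\rho^2/4},\qquad
P(|Z|\ge\rho)\le e^{h(\rho)-\rho^2/2},\qquad
(2\pi)^{-d/2}\operatorname{vol}(B_\rho)\le e^{h(\rho)}.
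\end{equation}
The first two follow from Markov's inequality and $Ee^{(1-b)|Z|^2/2}=b^{-d/2}$, with $b=1/2$ and $b=(1+\rho^2/d)^{-1}$. The third follows from $\int_{B_\rho}\varphi_{\rho/\sqrt d}\le1$. We also use $h(5\rho)\le3h(\rho)$ and $e^{h(\rho)}\ge4+\rho^2$.

\subsection{Proof for Importance Sampling}

\begin{proof}[Proof of Proposition~\ref{prop:IS}]
Fix $\beta\in(\alpha,\sigma^2)$ and let $\mathcal G=\{v:f_{\cS}(v)>\mu^\beta\}$. The probability that some test outside $\mathcal G$ returns $1$ is at most $n\mu^\beta\to0$. The contribution to \eqref{eq:IS} of the tests inside $\mathcal G$ has mean at most $P(X\in\cS,V\in\mathcal G)$. By Markov's inequality, it suffices to show that $P(V\in\mathcal G\mid X\in\cS)\to0$.

Conditionally on $X_1\ge\gamma$, we have $X_1/\gamma\to1$ in probability. Also $V_1-(1-\sigma^2)X_1$ is independent of $X_1$ and has a fixed Gaussian law. Hence $(\gamma-V_1)/(\sigma\gamma)\to\sigma$. Let $\bar\Phi$ be the standard normal tail. Since $f_{\cS}(V)=\bar\Phi((\gamma-V_1)/\sigma)$ and $\mu=\bar\Phi(\gamma)$, we get $\log f_{\cS}(V)/\log\mu\to\sigma^2>\beta$ in conditional probability, as required.
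\end{proof}

\subsection{Proofs for Signed Accelerated Evaluation}

\begin{proof}[Proof of Lemma~\ref{lem:clear}]
The inequality of \citet{birnbaum} states that $\bar\Phi(x)\ge\sqrt{2/\pi}\,e^{-x^2/2}/(x+\sqrt{x^2+4})$ for $x\ge0$. It implies $\bar\Phi(x)\ge e^{-x^2/2}(2\pi(2+x^2))^{-1/2}$ for all real $x$. By monotonicity and the inequality of arithmetic and geometric means,
\[
\mu\ge\prod_{i=1}^d\bar\Phi(a_i)\ge e^{-|a|^2/2}\big(2\pi(2+|a|^2/d)\big)^{-d/2}.
\]
Finally, $2\pi(2+x)\le(4+x)^2$ for $x\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Write $h=h(r)$ and $\chi=\one_{\mathcal A}*\varphi_s$. The assumptions give
\[
sT\le2r,\qquad s^2T\le4r,\qquad sr\ge2T.
\]
In particular $|a|\le5r$ on $\mathcal A$, so $(2\pi)^{-d/2}\operatorname{vol}(\mathcal A)\le e^{3h}$.

\emph{Part (b).} For $z<0$, we have $q(z)=E[\cosh(G\sqrt{-z})\one(|G|\le T)]\in[0,e^{-z/2}]$. Since $0\le\chi\le1$, this gives $0\le\psi\le\varphi$ on $B_r$. For $z\ge0$, we have $|q(z)-e^{-z/2}|\le P(|G|>T)\le e^{-T^2/2}$. As $\int\chi=\operatorname{vol}(\mathcal A)$,
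\[
\int_{|y|\ge r}|\psi-\chi\varphi|\le e^{3h-r^2/2-T^2/2}.
\]
If $r\le|y|\le r+sT$, then $1-\chi(y)\le P(|Z|>T)$. Therefore, by \eqref{eq:gauss} and $rsT\ge2T^2$,
\[
\int_{|y|\ge r}(1-\chi)\varphi\le P(|Z|>T)P(|Z|\ge r)+P(|Z|\ge r+sT)\le2e^{3h-r^2/2-T^2/4}.
\]
The sum of the two bounds is at most $e^{4h-r^2/2-T^2/4}\le e^{-r^2/2-T^2/8}$.

\emph{Part (c).} We have $|q(z)|\le e^{T\sqrt{|z|}}$ for complex $z$. Since $s\ge2\sigma$, we also have $|\varphi_s(v+i\sigma Z-a)|\le\varphi_s(v-a)e^{|Z|^2/8}$. Let $Z'$ be an independent copy of $Z$ and put $\zeta=a+sZ'+i\sigma Z$. Then
\begin{equation}\label{eq:l1}
\int(1+|v|)\,E|\psi(v+i\sigma Z)|\,dv
\le\frac{e^{-r^2/2}}{(2\pi)^{d/2}}\int_{\mathcal A}E\Big[(1+|a+sZ'|)\,e^{T\sqrt{|\zeta\cdot\zeta-r^2|}+|Z|^2/8}\Big]da .
\end{equation}
Let $R^2=|Z|^2+|Z'|^2$. The point $\zeta$ is within distance $\ell=2sT+sR$ of a real vector of length $r$, so $|\zeta\cdot\zeta-r^2|\le2r\ell+\ell^2$. Put $k=(srT^2)^{2/3}$. The inequalities $sr\ge2T$ and $s^2T\le4r$ give $T^2\le k$ and $s^2T^2\le3k$. By Young's inequality,
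\[
T\sqrt{|\zeta\cdot\zeta-r^2|}\le2k^{3/4}T^{1/2}+\sqrt2\,k^{3/4}R^{1/2}+2sT^2+sTR\le Ck+R^2/8 .
\]
Moreover $1+|a+sZ'|\le Ce^h(1+R)$ and $E[(1+R)e^{R^2/4}]\le C^d$. Since $d\le h\le k$, the right side of \eqref{eq:l1} is at most $e^{-r^2/2+Ck}$. This proves (c), because $k\le2(T^2+(\sigma rT^2)^{2/3})$.

\emph{Part (a).} The symmetry $Z\mapsto-Z$ shows that $w$ is real. Write $\widehat\psi(\xi)=\int\psi(v)e^{-i\xi\cdot v}dv$. The entire function $\psi$ has Gaussian decay on every horizontal strip. By Cauchy's theorem, the Fourier transform of $v\mapsto\psi(v+iy)$ is $e^{-\xi\cdot y}\widehat\psi(\xi)$. Fubini's theorem, justified by \eqref{eq:l1}, gives $\widehat w(\xi)=e^{\sigma^2|\xi|^2/2}\widehat\psi(\xi)$. This is (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Regard the tests of all stages as generated in advance. By Hoeffding's inequality, $|\hat\mu_j-E\hat\mu_j|\le\epsilon\tau_j/8$ except with probability $\delta/(2(j+1)^2)$. With probability at least $1-\delta$ this holds for all $j$, and we work on that event.

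We show by induction that $\cS\cap B_{r_j}=\emptyset$ whenever stage $j$ is reached. This is trivial for $j=0$. Suppose it holds at stage $j$. A naive stage has no bias. At any other stage, \eqref{eq:mean} and Lemma~\ref{lem:kernel} give
\[
|E\hat\mu_j-\mu|\le e^{-j-T_j^2/8}=\epsilon^4e^{-j-4h(r_{j+1})}\le\epsilon\tau_j/8 .
\]
Thus $|\hat\mu_j-\mu|\le\epsilon\tau_j/4$. If the algorithm stops, then $\mu\ge\tau_j/4$, and the error is at most $\epsilon\mu$. If it continues, then $\mu<\tau_j$, and Lemma~\ref{lem:clear} gives $\cS\cap B_{r_{j+1}}=\emptyset$.

Continuing requires $e^{-L}<\tau_j\le e^{-j-1}$, so every stage reached has $j\le L$. For these stages $r_j^2\le2L$ and $T_j^2\le64D$. By Lemma~\ref{lem:kernel}(c),
\[
\frac{\|w_j\|_1}{\epsilon\tau_j}\le\exp\big\{C\big(T_j^2+(\sigma r_jT_j^2)^{2/3}\big)\big\}
\le\exp\big\{C\big(D+(\sigma^2L)^{1/3}D^{2/3}\big)\big\}.
\]
The same bound holds at a naive stage, because there $j\le T_j^2/2$. There are at most $L+1\le e^D$ stages, and summing the $n_j$ completes the proof.
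\end{proof}

\subsection{Proofs for an Unknown Noise Level}

In this subsection constants may depend on $d$ and $\sigma_0$. Call a function \emph{admissible} if it equals $\one_{\cS}*\varphi_\sigma$ for a nonempty monotone $\cS$ and some $\sigma\in[\sigma_0,1]$. Admissible functions are $(1/\sigma_0)$-Lipschitz, and their translates are admissible.

\begin{lemma}[Stability]\label{lem:stable}
Let $K\ge2$, $H=\log(K/\epsilon)$ and $k=C_*(H+K^{1/3}H^{2/3})$, where $C_*$ is any sufficiently large constant. If $f,f'$ are admissible and $|f(v)-f'(v)|\le e^{-k}(1+|v|)$ for all $v$, then
\[
|f(0)-f'(0)|\le\epsilon\max\{f(0),f'(0)\}+e^{-K}.
\]
\end{lemma}

\begin{proof}
The constants $C,C_1,C_2$ below do not depend on $C_*$. The claim is immediate unless
\begin{equation}\label{eq:range}
e^{-K}<\max\{f(0),f'(0)\}<e^{-k/2},
\end{equation}
so assume this. Write $f=\one_{\cS}*\varphi_\sigma$ and $f'=\one_{\cS'}*\varphi_{\sigma'}$, with $\sigma\ge\sigma'$. Put
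\[
t_0=\sigma'^2,\qquad \nu=\sigma^2-\sigma'^2,\qquad g=\one_{\cS}*\varphi_{\sqrt\nu},\qquad g'=\one_{\cS'} .
\]
Then $f=g*\varphi_{\sigma'}$ and $f'=g'*\varphi_{\sigma'}$. For $u\in\{g,g'\}$ define
\[
M_u(t)=\int u\,\varphi_{\sqrt t},\qquad \kappa_u(t)=\log M_u(t/2)-2\log M_u(t).
\]
We must compare $f(0)=M_g(t_0)$ with $f'(0)=M_{g'}(t_0)$.

\emph{Step 1: preliminary estimates.} Let $\rho,\rho'$ be the distances from the origin to $\cS,\cS'$. By \eqref{eq:range} and \eqref{eq:gauss}, the smaller is at most $C\sqrt K$. Take a point $a$ of the nearer set with $|a|\le\min\{\rho,\rho'\}+1$. By monotonicity that set has response at least $2^{-d}$ at $a$. The other response at $a$ is then at least $2^{-d-1}$, so by \eqref{eq:gauss} the other set is within distance $C$ of $a$. Hence $|\rho-\rho'|\le C$ and $\rho,\rho'\le C\sqrt K$.

Apply Lemma~\ref{lem:clear} and \eqref{eq:gauss} to rescaled copies of the two sets. For some $C_1\ge1$ and all $t\ge t_0/4$,
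\begin{equation}\label{eq:M}
\Big|\log M_g(t)+\frac{\rho^2}{2(t+\nu)}\Big|\le C_1H,\qquad
\Big|\log M_{g'}(t)+\frac{\rho'^2}{2t}\Big|\le C_1H .
\end{equation}
Consequently, for $t\ge t_0/2$,
\begin{equation}\label{eq:kappa}
\Big|\kappa_g(t)-\frac{\rho^2\nu}{(t+\nu)(t+2\nu)}\Big|\le3C_1H,\qquad |\kappa_{g'}(t)|\le3C_1H .
\end{equation}
Also, \eqref{eq:range} and \eqref{eq:M} give $\rho^2\ge\sigma_0^2C_*H/2$. For large $C_*$ we thus have $\rho'\ge\rho/2$ and $\rho^2\ge60C_1H$.

\emph{Step 2: a comparison.} Let $(u,u')$ be $(g,g')$ or $(g',g)$. We claim that
\begin{equation}\label{eq:compare}
t_0/2\le t\le\rho/\sqrt H\ \text{ and }\ \kappa_u(t)\le243C_1H
\quad\Longrightarrow\quad M_{u'}(t)\ge(1-\epsilon)M_u(t).
\end{equation}
Put $T^2=C_2H$ and define $r$ by $e^{-r^2/2}=e^{T^2/16}M_u(t)$. By \eqref{eq:M},
\[
\rho\sqrt H/16-C_1H\le-\log M_u(t)\le C(K+H).
\]
The upper bound lets us fix $C_2\ge32\cdot243C_1$ so that $T^2\ge32h(r)$. The lower bound then shows that $r$ is real and $r\ge2T$ when $C_*$ is large. So Lemma~\ref{lem:kernel} applies with noise level $\sigma'/\sqrt t\le\sqrt2$. Put $b=e^{-r^2/2-T^2/8}$. Parts (a) and (c) give, for large $C_*$,
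\[
\Big|\int\psi(y)\,(g-g')(\sqrt t\,y)\,dy\Big|
=\Big|\int w(v)\,(f-f')(\sqrt t\,v)\,dv\Big|
\le e^{-k}(1+\sqrt t)\int(1+|v|)|w|\le b .
\]
Combining this with both assertions of part (b), we obtain
\[
\int_{|y|\ge r}u(\sqrt t\,y)\varphi(y)\,dy\le M_{u'}(t)+3b=M_{u'}(t)+3e^{-T^2/16}M_u(t).
\]
On $B_r$ we have $\varphi\le e^{r^2/2}\varphi_{1/\sqrt2}$. The corresponding integral over $B_r$ is therefore at most
\[
e^{r^2/2}M_u(t/2)=e^{\kappa_u(t)-T^2/16}M_u(t)\le e^{-T^2/32}M_u(t).
\]
Adding the two bounds proves \eqref{eq:compare}, since $4e^{-T^2/32}\le\epsilon$.

\emph{Step 3: the noise levels are close.} Let $t_1=\rho\sqrt{\nu/(60C_1H)}$, so that $\nu\le t_1\le\rho/\sqrt H$. Suppose that $t_1>t_0$. By \eqref{eq:kappa}, the comparison \eqref{eq:compare} applies in both directions at $t_1$ and at $t_1/2$. At both points $M_g/M_{g'}\in[1/2,2]$, and hence
\[
\kappa_g(t_1)\le\kappa_{g'}(t_1)+3\log2\le6C_1H .
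\]
However, \eqref{eq:kappa} gives $\kappa_g(t_1)\ge\rho^2\nu/(6t_1^2)-3C_1H=7C_1H$. This contradiction shows that $t_1\le t_0$. Then $\kappa_g(t_0)\le63C_1H$, and \eqref{eq:compare} applies in both directions at $t_0$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Put $\epsilon'=\epsilon/8$ and run rounds $K=2,3,\dots$. In round $K$, take $k$ from Lemma~\ref{lem:stable} with accuracy $\epsilon'$. Since $e^k\ge K^{C_*}$, we may enlarge $C_*$, depending on the law of $V$, so that $P(|V|>e^k)\le e^{-K}$.

Take a $(\sigma_0e^{-k}/4)$-net of $B_{2e^k}$ with at most $e^{Ck}$ points. Test each point often enough that, except with probability $\delta/K^2$, all observed frequencies are within $e^{-k}/4$ of $f=f_{\cS}$. By Hoeffding's inequality this takes $e^{Ck}\log(2/\delta)$ tests. Choose an admissible $f'$ that is within $e^{-k}/4$ of all the frequencies, and set $\hat\mu=Ef'(V)$. If there is none, set $\hat\mu=0$. The data take finitely many values, so this choice is measurable. Stop if $\hat\mu\ge2e^{-K}/\epsilon'$.

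With probability at least $1-\delta$, the frequencies are accurate in every round. Then $f'$ exists, and $|f-f'|\le e^{-k}$ on $B_{2e^k}$ by the Lipschitz property. Since $|f-f'|\le1$ everywhere, Lemma~\ref{lem:stable} applies after translating the origin to any $v_0$ with $|v_0|\le e^k$. Integrating over $V$ gives
\[
|\hat\mu-\mu|\le\epsilon'(\mu+\hat\mu)+2e^{-K}.
\]
At stopping, the right side is at most $\epsilon'(\mu+2\hat\mu)$. This implies $\hat\mu\le2\mu$ and then $|\hat\mu-\mu|\le\epsilon\mu$. The displayed inequality also forces stopping once $e^{-K}\le\epsilon'\mu/8$. Hence every round used has $K\le L+CD$ and $k\le C(D+L^{1/3}D^{2/3})$. Summing over rounds proves the theorem.
\end{proof}

\subsection{Proofs for the Limits of Certification}

Suppose that two sets have responses with $\sup_v|f(v)-f'(v)|\le\Delta$. Run a procedure on both with the same internal randomness, and generate corresponding outcomes from the same uniform variable. With at most $n$ tests, the two runs coincide with probability at least $1-n\Delta$. If both sets are monotone, with probabilities $\mu,\mu'\ge e^{-L}$ satisfying $|\mu-\mu'|>\epsilon(\mu+\mu')$, then no output is accurate for both. In that case
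\begin{equation}\label{eq:twopoint}
n^*\ge1/(2\Delta).
\end{equation}
We first choose the positions of the teeth. They need equal weights and a minimum separation, so that identical disjoint teeth can be placed on them.

\begin{lemma}[Matching point sets]\label{lem:points}
For each integer $J\ge1$ there are $2\pi$-periodic sets $E_0,E_1\subset\R$, each $e^{-13J}$-separated, such that $0\in E_0$, $E_1\cap(-\pi/2,\pi/2)=\emptyset$, and
\[
\sum_{\theta\in E_0\cap[0,2\pi)}e^{ij\theta}=\sum_{\theta\in E_1\cap[0,2\pi)}e^{ij\theta}
\qquad\text{for all integers }|j|\le J .
\]
\end{lemma}

\begin{proof}
Let $M=e^{4J}$, and let $N$ be the least multiple of $J$ that is at least $13M^2$. Put $x_l=-1+2l/N$ for $l=1,\dots,N$. Give the space $\mathcal P$ of real polynomials of degree less than $J$ the inner product $\langle g,p\rangle=N^{-1}\sum_lg(x_l)p(x_l)$.

The nodes split into arithmetic progressions with $J$ terms and step $2/J$. For each $g\in\mathcal P$, we have $|g|\le\sqrt J\|g\|$ on one of them. Lagrange interpolation on that progression shows that, for complex $|x|\le7$,
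\[
|g(x)|\le\sqrt J\,\|g\|\sum_{l=0}^{J-1}\frac{(4J)^{J-1}}{l!\,(J-1-l)!}\le\sqrt J\,(8e)^J\|g\|\le M\|g\| .
\]
By Cauchy's estimate, also $|g'|\le M\|g\|$ on $[-6,6]$.

For $p\in\mathcal P$ with $\|p\|\le5M$, put $x_l(p)=x_l+p(x_l)/N$. Since $|p|,|p'|\le N/2$ on $[-1,1]$, these points lie in $[-3/2,3/2]$ and are $(1/N)$-separated. Define $\Psi(p)\in\mathcal P$ by
\[
\langle g,\Psi(p)\rangle=\frac12\int_{-2}^6g(x)\,dx-\sum_{l=1}^N\int_{x_l}^{x_l(p)}\big(g(x)-g(x_l)\big)dx
\qquad(g\in\mathcal P).
\]
Then $\|\Psi(p)\|\le4M+M\|p\|^2/(2N)\le5M$, and $\Psi$ is continuous. By Brouwer's theorem it has a fixed point $p$. For this $p$ we have $\sum_l\int_{x_l}^{x_l(p)}g=\frac12\int_{-2}^6g$ for all $g\in\mathcal P$. Equivalently, every polynomial $F$ of degree at most $J$ satisfies
\begin{equation}\label{eq:quad}
F(6)+2\sum_lF(x_l)=F(-2)+2\sum_lF(x_l(p)).
\end{equation}

Let $E_0$ and $E_1$ be the preimages of $\{6,x_1,\dots,x_N\}$ and $\{-2,x_1(p),\dots,x_N(p)\}$ under $\theta\mapsto2+4\cos\theta$. The cosine sums agree by \eqref{eq:quad}, and the sine sums vanish by symmetry. We have $0\in E_0$, and $\cos\theta<0$ on $E_1$. The map is $4$-Lipschitz, and the nodes $x_l,x_l(p)$ are at distance at least $1/2$ from its extreme values. Hence each set is $1/(4N)$-separated, and $4N\le e^{13J}$.
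\end{proof}

\begin{lemma}[Indistinguishable planar sets]\label{lem:pair}
Let $\sigma\in(0,1]$, let $J\ge1$ be an integer, and let $\omega\ge\sqrt J$ and $\lambda>0$ satisfy
\[
A:=\lambda J^2/\omega^3\ge1600J .
\]
Put $\eta=e^{-14J}/\omega$, and write $P$ for the standard Gaussian measure on $\R^2$. There are monotone sets $U_0,U_1\subset\R^2$ with a common point of norm $\lambda/\sigma$ such that:
\begin{enumerate}
\item[(a)] $\sup_v|f_{U_0}(v)-f_{U_1}(v)|\le e^{-3\omega^2/8}$;
\item[(b)] $P(U_1\setminus U_0)\le e^{-A/50}\,P(U_0\setminus U_1)$;
\item[(c)] $P(U_1)\le\big(e^{-A/50}+e^{A/20-\lambda\eta/4}\big)\,P(U_0\setminus U_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the coordinates $t=(x_1-x_2)/(\sigma\sqrt2)$ and $u=(x_1+x_2)/(\sigma\sqrt2)$. In them the noise is standard Gaussian, and the epigraph of a $1$-Lipschitz function of $t$ is monotone. Let $u_0=\lambda/\sigma^2$ and
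\[
b(t)=u_0+\tfrac12\big(\sqrt{4\omega^2+t^2}-2\omega\big).
\]
Let $\triangle=\{(a,y):0<y\le(\eta-|a|)/2\}$, a triangle of area $\eta^2/2$. The \emph{tooth at} $z\in\R$ is
\[
\{(z+a,\ b(z+a)-y):(a,y)\in\triangle\}.
\]
Let $U_i$ be the union of $\{u\ge b(t)\}$ and the teeth at the points of $\Lambda_i=(J/\omega)E_i$. Each $\Lambda_i$ is $2\eta$-separated, so the teeth of $U_i$ are disjoint and its lower boundary is $1$-Lipschitz. Both sets contain $(0,u_0)$, which has norm $\lambda/\sigma$ in the original coordinates.

\emph{Part (a).} Fix a test point $(v_1,v_2)$ in the new coordinates, and let $\phi$ be the scalar standard normal density. The tooth at $z$ contributes
\[
\Gamma(z)=\iint_\triangle\phi(z+a-v_1)\,\phi\big(b(z+a)-y-v_2\big)\,da\,dy
\]
to the response. This function is analytic for $|\operatorname{Im}z|<2\omega$. If $|\operatorname{Im}z|\le\omega$, then $|z\pm2i\omega|\ge|z|$, so $|b'(z)|\le1/2$ and $|\operatorname{Im}b(z)|\le\omega/2$. Hence $\Gamma$ has Gaussian decay in this strip, and $\int|\Gamma(x\pm i\omega)|\,dx\le\frac12\eta^2e^{5\omega^2/8}$. Shifting the contour gives
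\[
|\widehat\Gamma(\xi)|\le\tfrac12\eta^2e^{5\omega^2/8-\omega|\xi|}.
\]
Each $\Lambda_i$ has period $2\pi J/\omega$ and density at most $1/(2\eta)$. Apply the Poisson summation formula to both. The frequencies $j\omega/J$ with $|j|\le J$ cancel by Lemma~\ref{lem:points}, and therefore
\[
\Big|\sum_{z\in\Lambda_0}\Gamma(z)-\sum_{z\in\Lambda_1}\Gamma(z)\Big|
\le\frac1\eta\sum_{|j|>J}\big|\widehat\Gamma(j\omega/J)\big|
\le\frac{\eta J}{\omega^2}\,e^{-3\omega^2/8}\le e^{-3\omega^2/8}.
\]

\emph{Parts (b) and (c).} Up to a constant factor, the input density is
\[
\varrho(t,u)=\exp\big\{-\lambda(u-u_0)-\tfrac12\sigma^2\big((u-u_0)^2+t^2\big)\big\}\le e^{-\lambda(u-u_0)} .
\]
We compute masses with respect to $\varrho$. Let $I=\iint_\triangle e^{\lambda y}\,da\,dy$. Restricting to $y\ge\eta/4$ shows that $I\ge\frac18\eta^2e^{\lambda\eta/4}$.

The tooth at $0$ lies in $U_0\setminus U_1$. On it, $\lambda(b(a)-u_0)\le\lambda\eta^2/(8\omega)\le A/100$, and the quadratic term in $\varrho$ is at most $1\le A/100$. Its mass is therefore at least $e^{-A/50}I$.

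Since $J/\omega\le\omega$, we have $b(J/\omega)-u_0\ge J^2/(10\omega^3)$. By convexity,
\begin{equation}\label{eq:lift}
\lambda(b(t)-u_0)\ge\frac A{10}\cdot\frac{\omega|t|}J\qquad\text{for }|t|\ge J/\omega .
\end{equation}
For $\theta\in E_1$ we have $|\theta|\ge\pi/2$, so $\omega|t|/J\ge\max\{1,|\theta|/2\}$ on the tooth at $J\theta/\omega$. By \eqref{eq:lift} this tooth has mass at most $e^{-A|\theta|/20}I$. A unit interval contains at most $2e^{13J}$ points of $E_1$. The teeth of $U_1$ thus have total mass at most
\[
4e^{13J}I\sum_{l\ge1}e^{-Al/20}\le8e^{13J-A/20}I\le e^{-A/25}I .
\]
They cover $U_1\setminus U_0$, which proves (b).

By \eqref{eq:lift}, the set $\{u\ge b(t)\}$ has mass at most $\lambda^{-1}\int e^{-\lambda(b(t)-u_0)}dt\le3J/(\lambda\omega)$. The assumptions imply $\lambda\ge1600\omega$. The ratio of this mass to that of the tooth at $0$ is therefore at most
\[
\frac{24J\omega}{\lambda}\,e^{28J+A/50-\lambda\eta/4}\le e^{A/20-\lambda\eta/4}.
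\]
Adding the teeth of $U_1$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By taking $c$ small, we may assume that $\sigma^2L/d$ exceeds any given absolute constant. In particular $h(\sqrt L)\le L/2$. By Lemma~\ref{lem:clear}, every monotone set containing a point of norm $\sqrt L$ then has probability at least $e^{-L}$. All sets constructed below contain such a point.

\emph{Case 1: $\log(1/\epsilon)\ge D_\sigma/2$.} Take
\[
\lambda=\sigma\sqrt L,\qquad J=\lfloor\log(1/\epsilon)/83\rfloor,\qquad\omega^3=\lambda J/1600,
\]
so that $A=1600J$. For small $c$ we have $J\ge1$ and $\lambda\ge1600\sqrt J$, and the latter is equivalent to $\omega\ge\sqrt J$. Let $U_0,U_1$ be given by Lemma~\ref{lem:pair}, and put $\pi_0=P(U_0\setminus U_1)$. Then
\[
P(U_0)-P(U_1)\ge\pi_0/2,\qquad P(U_0)+P(U_1)\le\pi_0+2P(U_1)\le5e^{80J}\pi_0 .
\]
Since $10e^{80J}\epsilon<1$, the bound \eqref{eq:twopoint} applies to the sets $U_i\times\R^{d-2}$. It gives $n^*\ge\frac12e^{3\omega^2/8}$. As $\omega^2$ is large and of order $(\sigma^2L)^{1/3}D_\sigma^{2/3}$, this proves the claim.

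\emph{Case 2: $d\log(4+\sigma^2L/d)\ge D_\sigma/2$.} Take
\[
m=\lfloor d/2\rfloor,\qquad\lambda=\sigma\sqrt{L/m},\qquad J=\lfloor(\log\lambda)/100\rfloor,\qquad\omega^3=\lambda J/1600 .
\]
Since $\lambda$ is large, Lemma~\ref{lem:pair} applies, $A=1600J$ is large, and $\lambda\eta\ge\lambda^{1/3}\ge4A$. By part (c),
\begin{equation}\label{eq:ratio}
P(U_1)\le2e^{-A/50}P(U_0)\le8^{-50}P(U_0).
\end{equation}

We combine $m$ copies of this pair by a linear code. Recall that for $\alpha\le1/2$, a Hamming ball of radius $\alpha m$ in $\mathbb F_2^m$ has at most $2^{mH_2(\alpha)}$ points, where $H_2$ is the binary entropy. Let $\mathcal D$ be a maximal subspace whose nonzero words all have weight greater than $m/4$. By maximality, the balls of radius $m/4$ about $\mathcal D$ cover $\mathbb F_2^m$. Since $H_2(1/4)<5/6$, we get $|\mathcal D|\ge2^{m/6}$. Thus $\mathcal C=\mathcal D^\perp$ has at most $2^{5m/6}$ words. Since $H_2(1/50)<1/6$, some $\vartheta\in\mathbb F_2^m$ has distance greater than $m/50$ from $\mathcal C$. For $\theta\in\{0,\vartheta\}$, define the monotone set
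\[
\cS_\theta=\bigcup_{x\in\mathcal C+\theta}U_{x_1}\times\dots\times U_{x_m}\times\R^{d-2m}.
\]
It contains a point of norm $\sqrt m\,\lambda/\sigma=\sqrt L$. Every word of $\mathcal C+\vartheta$ has weight greater than $m/50$, so \eqref{eq:ratio} gives
\[
P(\cS_\vartheta)\le2^m8^{-m}P(U_0)^m\le P(\cS_0)/4 .
\]
As $\epsilon\le1/2$, the two probabilities are separated as \eqref{eq:twopoint} requires.

It remains to compare the responses. Fix a test point. Let $p_l(0)$, $p_l(1)$ and $p_l(*)$ be the probabilities that the $l$th pair of coordinates of the perturbed input lies in $U_0\setminus U_1$, $U_1\setminus U_0$ and $U_0\cap U_1$, respectively. The pairs are independent, and $|p_l(0)-p_l(1)|\le e^{-3\omega^2/8}$ by Lemma~\ref{lem:pair}(a). The input lies in $\cS_\theta$ exactly when every pair receives one of the symbols $0,1,*$ and the resulting partial word extends to a word of $\mathcal C+\theta$.

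For $F\subset\{1,\dots,m\}$, let $\mathcal D_F$ be the set of words of $\mathcal D$ supported in $F$. A partial word $x\in\mathbb F_2^F$ extends exactly when $x+\theta|_F$ is orthogonal to $\mathcal D_F$. The indicator of this condition is $|\mathcal D_F|^{-1}\sum_{y\in\mathcal D_F}(-1)^{y\cdot(x+\theta)}$. Hence the response of $\cS_\theta$ is
\[
\sum_F\ \prod_{l\notin F}p_l(*)\ \frac1{|\mathcal D_F|}\sum_{y\in\mathcal D_F}(-1)^{y\cdot\theta}\prod_{l\in F}\big(p_l(0)+(-1)^{y_l}p_l(1)\big).
\]
The terms with $y=0$ do not depend on $\theta$. For $y\ne0$, the last product has more than $m/4$ factors equal to $p_l(0)-p_l(1)$, and its other factors lie in $[0,1]$. The two responses therefore differ by at most $2^{m+1}e^{-3m\omega^2/32}$. Since $\omega$ is large, \eqref{eq:twopoint} yields
\[
\log n^*\ge c\,m\omega^2\ge c\,(m\lambda^2)^{1/3}(m\log\lambda)^{2/3}\ge c\,(\sigma^2L)^{1/3}D_\sigma^{2/3}. \qedhere
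\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, run Algorithm~\ref{alg} with $\delta=1/4$, abort it if it exceeds the budget in Theorem~\ref{thm:upper}, and use $D\le L$. For the lower bound, concavity of the logarithm gives $\sigma^2D\le D_\sigma\le D$. Theorem~\ref{thm:lower} therefore applies and gives $\log n^*\ge c\sigma^2L^{1/3}D^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
Apply Lemma~\ref{lem:pair} with $J=1$, $\lambda=\sigma\sqrt L$ and $\omega^2=\frac83\log(4n)+4e^{14}$. Then $A\ge\sigma\sqrt L/(C\log n)^{3/2}$, which exceeds $1600$ when $c$ is small. Also $\lambda\eta/4=e^{-14}A\omega^2/4\ge A$, so $P(U_1)\le2e^{-A/50}P(U_0)$. Since $L$ is large, Lemma~\ref{lem:clear} in the plane shows that both probabilities are at least $e^{-L}$.

On $U_0\times\R^{d-2}$ the procedure outputs at least $P(U_0)/2$ with probability at least $3/4$. Since $ne^{-3\omega^2/8}\le1/4$, the coupling shows that it does so on $U_1\times\R^{d-2}$ with probability at least $1/2$. Finally, $P(U_0)/2\ge e^{A/100}P(U_1)$.
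\end{proof}

\end{document}
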